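# One Censored Bid Is Enough: Rational Harm-Proof Transaction Fee Mechanisms with Trusted Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

A transaction fee mechanism (TFM) allocates the $k$ slots of a block. Zhang, Park and Wu proved a *tetrilemma* for a miner who controls both the block and the randomness used to fill it: user incentive compatibility (UIC), miner incentive compatibility (MIC) and coalition rational-harm proofness (CRHP) force zero miner revenue. They left open the model in which the miner can omit and inject bids but cannot influence the randomness.

We prove the tetrilemma in that model, even when the miner can omit **only one bid**. We keep their standing assumptions: finite blocks, weak symmetry, unbounded real values, ex-post incentives, and users who may inject fake bids. Against this weaker miner we show the following.

- With no assumption on the miner's own incentives, every TFM satisfying UIC and weak 1-CRHP can be *frozen*. Any nonempty bid vector can be extended by unconfirmed bids so that no user has positive utility.
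- If, in addition, omitting a bid never raises revenue, then revenue is always zero. One omission is the exact threshold, since positive revenue is known to be possible with none.
- Under UIC, MIC and 1-CRHP, a nontrivial TFM confirms nothing when there are more than $k/q^*$ bids, where $q^*$ is the supremum of its confirmation probabilities. A deterministic TFM confirms nothing when there are more than $\min\{k,2\}$ bids, which improves the previous bound of $k$. Both bounds are attained.

## 1 Introduction

A block holds only $k$ transactions, and users bid for those slots. The rules that select the confirmed bids, charge them and pay the miner form a transaction fee mechanism. The miner who runs this auction is itself strategic, and it may cooperate with users. With finite blocks, no nontrivial TFM is both truthful and immune to profitable deviations by the miner and a single user [CS23].

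Zhang, Park and Wu [ZPW26] proposed a different goal, *rational-harm proofness*. A coalition may profit, provided that no honest participant loses. They found two opposite outcomes. In the *plain model*, where one miner builds the block, UIC, MIC and CRHP are incompatible with positive revenue. In the *MPC-assisted model*, a posted price with a lottery achieves all four properties.

The MPC-assisted model removes two powers at once: the miner can neither censor bids nor choose the lottery's coins. The impossibility proofs in [ZPW26] use both powers. Section 1.3 of that paper asks what happens in the intermediate model of Gafni and Yaish [GY24], where the miner can censor but the coins are trusted. We study a quantitative form of this question:

> *If the randomness is trusted, how much censorship can a harm-proof TFM with positive revenue tolerate?*

### 1.1 Our Results

**Model at a Glance.** In the *$\ell$-omission model*, the miner sees the bids, removes at most $\ell$ honest ones, and may add fake ones. The TFM then runs on the resulting vector with fresh coins. The case $\ell=\infty$ is the model left open in [ZPW26]. Our impossibility results hold for $\ell=1$. They therefore hold for every larger $\ell$, and in the plain model.

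A TFM is *1-CRHP* if every deviation by the miner and one user that harms another user strictly lowers the pair's joint utility. It is *weak 1-CRHP* if no such harmful deviation strictly raises it. As in [ZPW26], we assume throughout that:

- the block size $k$ is finite, and values range over $\mathbb R_{\ge0}$;
- the TFM is individually rational, budget feasible and weakly symmetric;
- incentives are ex post, and UIC covers fake bids.

**Impossibility without MIC.** Let $q(\mathbf v)$ be the limiting confirmation probability of a very large bid placed against the bids $\mathbf v$.

**Theorem 1.1 (Freezing).** *Suppose a TFM satisfies UIC and weak 1-CRHP in the 1-omission model. For every nonempty bid vector $\mathbf v$ and every $R>0$, there are bids $b_1,\dots,b_m>R$ such that, on $(\mathbf v,b_1,\dots,b_m)$, no user has positive utility and no $b_i$ is ever confirmed. One can take $m\le\lfloor k/q(\mathbf v)\rfloor+1$ if $q(\mathbf v)>0$, and $m=1$ otherwise.*

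**The Tetrilemma with One Omission.** Call a TFM *revenue-monotone* if deleting a bid never increases expected revenue. For $\ell\ge1$, this is one of the constraints imposed by MIC.

**Theorem 1.2 (Zero revenue).** *A revenue-monotone TFM that satisfies UIC and weak 1-CRHP in the 1-omission model has zero revenue on every bid vector. In particular, UIC, MIC and weak 1-CRHP force zero revenue in the $\ell$-omission model for every $1\le\ell\le\infty$.*

This contains the zero-revenue conclusions of [ZPW26, Theorems 1.2 and 1.3]. Their posted-price mechanism shows that the conclusion fails for $\ell=0$ (Lemma 4.1). The deviations in our proof are pure, and each uses at most one omission and one fake bid.

**Degeneracy.** Theorem 1.2 of [ZPW26] has a second conclusion: in the plain model, nothing is confirmed when there are more than $k$ bids. With trusted randomness this bound can fail, and we determine its replacement. Let $q^*$ be the supremum of all confirmation probabilities of the TFM.

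**Theorem 1.3 (Exact degeneracy thresholds).** *Suppose a TFM satisfies UIC, MIC and 1-CRHP in the 1-omission model, and confirms a bid with positive probability on some vector of $n$ bids. Then $n\le\lfloor k/q^*\rfloor$. If the TFM is deterministic, then $n\le\min\{k,2\}$.*

*The first bound is attained for every $q^*\in(0,1]$ in the $\infty$-omission model. The second is attained in the plain model.*

**Organization.** Section 2 outlines the proofs and Section 3 defines the model. Section 4 presents the mechanisms, followed by the impossibility results.

### 1.2 Design Implications and Rationale

Zhang, Park and Wu suggest realizing their mechanism with an inclusion list and a randomness beacon. Theorem 1.2 shows that the list must be exact. If the miner can suppress one bid of its choice at no cost, a perfect beacon does not restore the four properties. The same holds when such a miner belongs to a committee and receives a fixed positive share of the revenue: apply the theorem to that share.

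Our proofs use very large bids. We make no claim about bounded value domains or Bayesian incentives.

### 1.3 Additional Related Work

**Collusion in TFMs.** Roughgarden [Rou21] formulated the incentive requirements for TFMs, including resistance to off-chain agreements. Chung and Shi [CS23] introduced side-contract proofness, which implies weak CRHP. Chung, Roughgarden and Shi [CRS24] ruled out nontrivial truthful TFMs that satisfy UIC and MIC and resist off-chain agreements in the plain model. Gafni and Yaish [GY24] proved such a result for deterministic single-item TFMs and for some randomized classes.

**Restricting the miner.** The MPC-assisted model is due to Shi, Chung and Wu [SCW23], who also use deliberately reduced confirmation probabilities. Stouka, Ma and Thiery [SMT25] describe how a block producer can omit transactions despite an inclusion list.

**Borrowed techniques.** From [ZPW26] we take the censor-then-replace attack and the plan of appending decreasing bids until the block overflows. Lemma 4.4 is a quantitative version of their argument about that attack. Bounding revenue by treating a bid as the miner's fake bid is standard; see [GY24]. Inequality (1) is a discrete form of the equal-revenue bound from auction theory; see [GHK+06].

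## 2 Technical Overview

Call a user a *winner* if its expected utility is positive. The proofs in [ZPW26] construct $k+1$ winners. This is a contradiction in the plain model, where the miner could choose coins that favor one winner and exclude another. With trusted coins, more than $k$ winners are possible. We instead construct $n$ bids that are each confirmed with probability above $k/n$.

**Deficits.** Fix $\mathbf v$ and let $q=q(\mathbf v)$. By UIC, no bid added to $\mathbf v$ is confirmed with probability above $q$. The *deficit* of an added bid $b$ is $qb$ minus its utility. A small deficit means both a small payment and a confirmation probability close to $q$.

**Ladders.** A truthful payment rule cannot charge a constant fraction of the bid at many different scales. We use this to find $b_1>\dots>b_n$ such that each bid, at the moment it is appended, pays a tiny fraction of the *last* bid $b_n$.

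**Induction.** Suppose the first $m$ deficits are small, and append $b_{m+1}$. Revenue stays small: a large increase would come from the earlier bidders, so injecting $b_{m+1}$ would be both profitable and harmful.

If the new vector has a winner, we show that each of the $m+1$ added users can recreate the previous vector by having the miner omit one winner. That deviation must not be profitable, so all deficits stay small. The block eventually overflows, unless some vector along the way has no winner. This gives Theorem 1.1.

**From freezing to zero revenue.** A frozen vector can still earn revenue from an old bid that lies exactly at its threshold. We add many intermediate bids, which forces the old bids to pay little. A counting argument then shows that the intermediate bids cannot always lie at their thresholds.

## 3 Model and Preliminaries

### 3.1 Notation

For a bid vector $\mathbf c$, we write $\mathbf c_{-i}$ for the vector without bid $i$, and $(\mathbf c,t)$ for the vector with $t$ appended. The sum of the bids is $\|\mathbf c\|$, and $\subseteq$ denotes multiset inclusion. A bid is *unique* if no other bid has the same amount.

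### 3.2 Transaction Fee Mechanism

A TFM with block size $k\ge1$ maps each finite vector of bids in $\mathbb R_{\ge0}$ to a random outcome with these properties.

- *Capacity:* at most $k$ bids are confirmed.
- *Individual rationality:* a confirmed bid pays between zero and its amount. Other bids pay zero.
- *Budget feasibility:* the miner's revenue is between zero and the total payment.
- *Weak symmetry:* the joint law of the revenue and the multiset of triples (amount, confirmation, payment) depends only on the multiset of amounts. Metadata may break ties.

Composing the inclusion, confirmation, payment and revenue rules of [ZPW26] gives such a map. As in [GY24], we allow the outcome to depend on the whole submitted vector.

We write $x_i(\mathbf c)$, $p_i(\mathbf c)$ and $\mu(\mathbf c)$ for the confirmation probability, expected payment and expected revenue. Let $u_i(\mathbf c)=c_ix_i(\mathbf c)-p_i(\mathbf c)\ge0$. User $i$ is a *winner* if $u_i(\mathbf c)>0$.

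### 3.3 Game Induced by the TFM

The game in the $\ell$-omission model has three steps.

1. Honest users bid their values, and the strategic party observes these bids.
2. A strategic user submits any amount for its *primary* bid, or withholds it, and may add fake bids. A strategic miner omits at most $\ell$ honest bids and may add fake bids. A coalition may do both.
3. The TFM runs on the resulting vector with fresh randomness.

A plain-model miner can imitate any such strategy by running the honest inclusion rule on the modified vector. Thus each property below, if it holds in the plain model, holds in every omission model.

### 3.4 Utility and Incentive Compatibility

A user receives its value if its primary bid is confirmed, and pays for all its bids. The miner receives the revenue and pays for its fake bids. A coalition's utility is the sum over its members. All utilities are in expectation, and a deviation *harms* a user if it puts that user's utility strictly below the honest level.

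**Definition 3.1.** Each condition is required for all value vectors and all, possibly mixed, deviations.

- *UIC:* no single user strictly gains by deviating.
- *MIC:* the miner does not strictly gain by deviating.
- *1-CRHP* [ZPW26]: a deviation by the miner and one user that weakly raises their joint utility harms no other user.
- *Weak 1-CRHP* [ZPW26]: the same holds for deviations that strictly raise their joint utility.

### 3.5 Myerson's Lemma

**Lemma 3.2 ([Mye81]).** *Under UIC, $x_i(\mathbf c_{-i},t)$ is nondecreasing in user $i$'s bid $t$, and $u_i(\mathbf c)=\int_0^{c_i}x_i(\mathbf c_{-i},t)\,dt$.*

For an amount $t$ not occurring in $\mathbf c$, let $x(t\mid\mathbf c)$ and $p(t\mid\mathbf c)$ be its confirmation probability and expected payment in $(\mathbf c,t)$. By weak symmetry, these depend only on the amounts. For a UIC mechanism define
$$
u(t\mid\mathbf c)=\int_0^t x(s\mid\mathbf c)\,ds,\qquad
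\theta(\mathbf c)=\inf\{t:x(t\mid\mathbf c)>0\},\qquad
q(\mathbf c)=\lim_{t\to\infty}x(t\mid\mathbf c).
$$
The threshold $\theta(\mathbf c)$ is finite exactly when $q(\mathbf c)>0$.

**Fact 3.3.** *Under UIC, the following hold regardless of ties and metadata.*

*(a) $u_i(\mathbf c)=u(c_i\mid\mathbf c_{-i})$. Hence $i$ is a winner if and only if $c_i>\theta(\mathbf c_{-i})$.*

*(b) Against the amounts $\mathbf c$, any bid is confirmed with probability at most $q(\mathbf c)$, and at least as often as any strictly lower bid would be. In particular, $x_i(\mathbf c)>0$ implies $c_i\ge\theta(\mathbf c_{-i})$.*

*(c) $u(t\mid\mathbf c)/t\to q(\mathbf c)$ as $t\to\infty$. Moreover, $q(\mathbf c')\le q(\mathbf c)$ whenever $\mathbf c\subseteq\mathbf c'$.*

*Proof.* Part (a) follows from Lemma 3.2, because ties affect only finitely many points of the integral. For (b), apply monotonicity through an untied amount, chosen above the bid or between the two bids.

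The limit in (c) follows from the definition of $u$. A user can inject a fake bid $s$ at cost at most $s$, so UIC gives $u(t\mid\mathbf c)\ge u(t\mid\mathbf c,s)-s$. Dividing by $t$ and taking limits gives $q(\mathbf c)\ge q(\mathbf c,s)$. Now add the bids one at a time. ∎

In particular, $q^*=q(\varnothing)$.

## 4 Characterization in the Omission Model

### 4.1 Feasibility Results

**Lemma 4.1 (from [ZPW26]).** *UIC, MIC, 1-CRHP and positive revenue are jointly achievable in the 0-omission model.*

*Proof.* Consider the TFM that confirms all bids of at least $1$, or a uniformly random $k$ of them if there are more. It charges each confirmed bid $1$, and pays total revenue $1$ if it confirms any bid. By [ZPW26, Theorem 1.7], it has all four properties in the MPC-assisted model. In a committee of three, one strategic miner receives a third of the revenue and has exactly the 0-omission strategies. The same TFM with revenue $1/3$ therefore proves the lemma. ∎

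The next two mechanisms burn all payments, so they satisfy MIC. We use two observations.

First, only winners can be harmed. To prove 1-CRHP, it suffices to consider profiles with a winner outside the coalition. There we show that each pure deviation either strictly lowers the coalition's utility or changes nobody's utility. This also covers mixed deviations.

Second, suppose a TFM confirms nothing on vectors longer than $k$. It can then be run in the plain model: include all bids if they fit, include none otherwise, and apply the TFM to the block on chain. Every block arises from omissions and injections, so guarantees for $\ell=\infty$ carry over.

> **Pair-discount posted price** (for $k\ge2$).
> - If there is exactly one bid and it exceeds $3$, confirm it at price $3$.
> - If there are exactly two bids and both exceed $2$, confirm both at price $2$ each.
> - Otherwise confirm nothing. Burn all payments.

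**Lemma 4.2.** *This deterministic TFM satisfies UIC, MIC and 1-CRHP in the plain model.*

*Proof.* **UIC:** A lone user faces the price $3$, and forming a pair with a fake bid costs $4$. With one other bid above $2$, the user faces the price $2$, and adding a fake bid prevents confirmation. In all other cases its primary bid cannot be confirmed.

**1-CRHP:** If an outside user wins, there are exactly two users, and the colluding user has utility $v-2>0$. A deviation changes nothing if it keeps the outside bid, keeps the primary bid above $2$, and adds no fake bid. Every other deviation yields at most $\max\{0,v-3\}<v-2$. ∎

For $k=1$, keep only the rule for a single bid. It is UIC, and no outside user is ever a winner.

> **Diluted group discount** (for $q\in(0,1]$). Let $N=\lfloor k/q\rfloor$ and $\alpha_n=n/(n+1)$. A vector of $n$ bids is *active* if $1\le n\le N$ and all bids exceed $1$.
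> - In an active vector, a bid below $2$ is confirmed with probability $q\alpha_n$ at price $1$. A bid of at least $2$ is confirmed with probability $q$ at price $2-\alpha_n$.
> - In other vectors, confirm nothing. Burn all payments.

These probabilities sum to at most $k$, so systematic sampling realizes them. Sort the bids and lay half-open intervals of these lengths end to end in $[0,k)$. Draw $\xi$ uniformly from $[0,1)$, and confirm the bids whose intervals meet $\xi+\mathbb Z$.

**Lemma 4.3.** *This TFM satisfies UIC, MIC and 1-CRHP in the $\infty$-omission model. It has $q^*=q$ and confirms bids on vectors of length $\lfloor k/q\rfloor$.*

*Proof.* The second statement is immediate. Let
$$U_n(v)=\max\{0,\ q\alpha_n(v-1),\ q(v-2+\alpha_n)\}.$$
For $v>1$, this equals $q\max\{v-2,0\}+q\alpha_n\min\{v-1,1\}$, which strictly increases in $n$. Since $\alpha_n\in[1/2,1)$, we have $U_{n'}(v)-U_n(v)<q/2$ for all $n,n'\ge1$. Each bid in an active vector pays at least $q/2$ in expectation. Hence an active vector containing a fake bid gives the deviator strictly less than $U_n(v)$.

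**UIC:** If the other $n-1$ bids rule out an active vector containing the primary bid, no strategy gives positive utility. Otherwise truthful bidding attains $U_n(v)$, which is optimal among single bids. Fake bids do not help, by the preceding paragraph.

**1-CRHP:** If an outside user wins, the honest vector is active and the coalition obtains $U_n(v)>0$. An inactive vector, a withheld primary bid or a fake bid gives strictly less. Omissions without fake bids give at most $U_{n'}(v)$ for some $n'<n$, which is also strictly less. The remaining deviations change only the primary bid and keep the vector active. They cannot benefit the coalition, and they leave every other user's utility unchanged. ∎

### 4.2 Impossibility without MIC

In this subsection and the next, fix a TFM that satisfies UIC and weak 1-CRHP in the 1-omission model. We begin with the censor-then-replace attack.

**Lemma 4.4.** *Let $j$ be a winner in $\mathbf c$, and let $c_i>c_j$ be a unique bid. For every $0\le s<c_j$,*
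$$x_i(\mathbf c)\ge\Bigl(1-\frac{c_j}{c_i}\Bigr)\,x_j(\mathbf c_{-j},s).$$

*Proof.* Let $\mathbf c$ be the true values. The miner omits $j$, while user $i$ bids $c_j$ and injects a fake bid $c_i$. The multiset of amounts is unchanged. Hence the revenue is $\mu(\mathbf c)$, and the fake bid, being unique, pays $p_i(\mathbf c)$.

By Fact 3.3(b), the primary bid is confirmed with some probability $x'\ge x_j(\mathbf c_{-j},s)$. It pays at most $c_jx'$. The coalition therefore obtains at least $\mu(\mathbf c)-p_i(\mathbf c)+(c_i-c_j)x'$. Since $j$ is harmed, this is at most the honest utility $\mu(\mathbf c)-p_i(\mathbf c)+c_ix_i(\mathbf c)$. ∎

**Corollary 4.5.** *Let $c_j$ be a bid in $\mathbf c$.*

*(a) If $j$ is a winner, every unique bid above $c_j$ has positive confirmation probability.*

*(b) If $N\ge1$ unique bids exceed $2c_j+2$, then $p_j(\mathbf c)\le2kc_j/N$.*

*Proof.* For (a), take $s\in(\theta(\mathbf c_{-j}),c_j)$ in Lemma 4.4.

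For (b), we may assume $x_j(\mathbf c)>0$. Raise $j$'s bid to $c_j+1$, which makes $j$ a winner. Apply Lemma 4.4 to the new vector with $s=c_j$. Each of the $N$ bids is confirmed there with probability at least $x_j(\mathbf c)/2$. Capacity gives $x_j(\mathbf c)\le2k/N$, and individual rationality gives the payment bound. ∎

For a vector $\mathbf v$ and bids $b_1,\dots,b_n$, write $\mathbf v^{(m)}=(\mathbf v,b_1,\dots,b_m)$, with $\mathbf v^{(0)}=\mathbf v$.

**Definition 4.6.** Let $b_1>\dots>b_n$ exceed all bids of $\mathbf v$, and put $\eta=\epsilon b_n$. The sequence is an *$\epsilon$-ladder over $\mathbf v$* if:

- **(L1)** $p(b_m\mid\mathbf v^{(m-1)})\le\eta$ for every $m\in[n]$.
- **(L2)** For $i\le m\le n$, if $b_i$ has positive confirmation probability in $\mathbf v^{(m)}$, then it is a winner there.
- **(L3)** $\|\mathbf v\|\le\eta$ and $q(\mathbf v)b_1-u(b_1\mid\mathbf v)\le\eta$.

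Theorem 1.1 rests on two lemmas, which we prove after deriving it.

**Lemma 4.7 (Ladders exist).** *Let $\mathcal B$ be a finite nonempty family of bid vectors. For all $n\ge1$ and $\epsilon,R>0$, some sequence $b_1>\dots>b_n>R$ is an $\epsilon$-ladder over every member of $\mathcal B$.*

**Lemma 4.8 (Ladders freeze).** *Let $b_1,\dots,b_n$ be an $\epsilon$-ladder over a nonempty vector $\mathbf v$. Suppose that $q(\mathbf v)=0$ or $(n+1)!\,\epsilon<q(\mathbf v)-k/n$. Then for some $m\in[n]$, the vector $\mathbf v^{(m)}$ has no winner, and $b_1,\dots,b_m$ have confirmation probability zero in it.*

*Proof of Theorem 1.1.* If $q(\mathbf v)=0$, take $n=1$ and any $\epsilon>0$. Otherwise take $n=\lfloor k/q(\mathbf v)\rfloor+1$, so that $q(\mathbf v)>k/n$, and take $\epsilon$ small enough for Lemma 4.8. Apply Lemma 4.7 with $\mathcal B=\{\mathbf v\}$, and then Lemma 4.8. ∎

#### 4.2.1 Proof of Lemma 4.7

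*Payments across scales.* Let $t_1,\dots,t_L$ be positive amounts not occurring in $\mathbf c$, with $t_{r+1}\ge2t_r$. We claim that
$$\sum_{r=1}^L\frac{p(t_r\mid\mathbf c)}{t_r}\le2.\tag{1}$$
Write $x_r=x(t_r\mid\mathbf c)$ and $p_r=p(t_r\mid\mathbf c)$, with $x_0=p_0=0$. A user with value $t_r$ cannot gain by bidding $t_{r-1}$, or by abstaining when $r=1$. Thus $p_r-p_{r-1}\le t_r(x_r-x_{r-1})$, and so
$$\frac{p_r}{t_r}\le\sum_{s\le r}2^{s-r}(x_s-x_{s-1}).$$
Summing over $r$ gives at most $2x_L\le2$.

*Parameters.* For $m=n,n-1,\dots,1$, define
$$L_m=\bigl\lceil 2|\mathcal B|\,\epsilon^{-1}\,8^{L_{m+1}+\dots+L_n}\bigr\rceil,$$
where the empty sum is zero. Let $M=L_1+\dots+L_n$. By Fact 3.3(c), we can choose $T>R$ above all bids in $\mathcal B$ such that, for every $\mathbf v\in\mathcal B$,
$$\|\mathbf v\|\le\epsilon T,\qquad q(\mathbf v)t-u(t\mid\mathbf v)\le\epsilon\,8^{-M}t\quad\text{for all }t\ge T.\tag{2}$$

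*A grid that avoids thresholds.* For $s\in[M]$, draw $a_s$ independently and uniformly from a fixed set of $K$ points in $[4^sT,\,2\cdot4^sT]$, where $K>M2^M|\mathcal B|$. Fix $s$, a vector $\mathbf v\in\mathcal B$ and a set $S\subseteq[M]\setminus\{s\}$. The event
$$a_s=\theta\bigl(\mathbf v,(a_r)_{r\in S}\bigr)$$
has probability at most $1/K$. By a union bound, some choice avoids all these events. Fix such a choice, and note that $2\le a_{s+1}/a_s\le8$.

*Choosing the bids.* Put $s_0=M+1$. Given $b_1,\dots,b_{m-1}$, consider the $L_m$ indices immediately below $s_{m-1}$. These indices are positive by the definition of $M$. Apply (1) to their grid points with $\mathbf c=\mathbf v^{(m-1)}$, and sum over $\mathbf v\in\mathcal B$. Some index $s_m$ among them gives a bid $b_m=a_{s_m}$ with
$$\sum_{\mathbf v\in\mathcal B}p(b_m\mid\mathbf v^{(m-1)})\le\frac{2|\mathcal B|}{L_m}\,b_m.$$
Whatever the later choices are, $b_m\le8^{L_{m+1}+\dots+L_n}b_n$. The right side is therefore at most $\epsilon b_n$, which proves (L1).

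No $b_i$ equals its threshold in any $\mathbf v^{(m)}$, so Fact 3.3(a,b) gives (L2). Finally, (L3) follows from (2), since $b_n\ge T$ and $b_1\le8^Mb_n$. ∎

#### 4.2.2 Proof of Lemma 4.8

Let $q=q(\mathbf v)$. By (L2), it suffices to find a vector $\mathbf v^{(m)}$ with no winner. If $q=0$, then $b_1$ is never confirmed in $\mathbf v^{(1)}$. By Corollary 4.5(a), no user of $\mathbf v$ is a winner there either, so $m=1$ works.

Now let $q>0$, and suppose for contradiction that $\mathbf v^{(m)}$ has a winner for every $m\in[n]$. Write $x_i^m$, $p_i^m$ and $u_i^m$ for the quantities of the unique bid $b_i$ in $\mathbf v^{(m)}$. Define its deficit by
$$\delta_i^m=qb_i-u_i^m=b_i(q-x_i^m)+p_i^m.\tag{3}$$
Fact 3.3(b,c) gives $x_i^m\le q$, so $p_i^m\le\delta_i^m$.

Put $D_m=((m+1)!-1)\eta$. Direct calculation and the hypothesis on $\epsilon$ give
$$(m+1)D_m+2\eta\le D_{m+1},\qquad D_n<(q-k/n)\,b_n.\tag{4}$$
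We will prove by induction on $m\in[n]$ that
$$\delta_i^m\le D_m\quad\text{for all }i\le m.\tag{5}$$
This suffices. At $m=n$, it gives $x_i^n\ge q-D_n/b_n>k/n$ for all $n$ added bids, contradicting capacity.

*Base case.* For $m=1$, statement (5) is part of (L3).

*Inductive step.* Assume (5) for some $m<n$.

**Claim 4.9.** $\mu(\mathbf v^{(m+1)})\le mD_m+2\eta$.

*Proof.* Let the true values be $\mathbf v^{(m)}$. Consider the miner together with any user of $\mathbf v$. That user's payment plus utility is at most its value. By budget feasibility, the coalition's honest utility is therefore at most
$$\|\mathbf v\|+\sum_{i\le m}p_i^m\le\eta+mD_m.$$
If the coalition injects the fake bid $b_{m+1}$, it obtains at least $\mu(\mathbf v^{(m+1)})-\eta$, by (L1). If this deviation is not strictly profitable, the claim follows.

If it is strictly profitable, it harms none of the users bidding $b_1,\dots,b_m$. Then $p_i^{m+1}\le\delta_i^{m+1}\le\delta_i^m\le D_m$ for $i\le m$. Budget feasibility gives $\mu(\mathbf v^{(m+1)})\le\|\mathbf v\|+mD_m+\eta$, and the claim follows again. ∎

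By Claim 4.9 and (4), we have $D_m+\mu(\mathbf v^{(m+1)})\le D_{m+1}$.

**Claim 4.10.** *In $\mathbf v^{(m+1)}$, the following hold.*

*(a) If $b_j$ is a winner for some $j\le m$, then $\delta_{m+1}^{m+1}\le D_{m+1}$.*

*(b) If $b_{m+1}$ is a winner, then $\delta_i^{m+1}\le D_{m+1}$ for all $i\le m$.*

*Proof.* Let the true values be $\mathbf v^{(m+1)}$.

For (a), the miner colludes with the user of value $b_{m+1}$. The miner omits $b_j$, and the user bids $b_j$ in its place. The submitted amounts are now those of $\mathbf v^{(m)}$. Since revenue is nonnegative, the coalition obtains at least
$$b_{m+1}x_j^m-p_j^m=qb_{m+1}-\bigl[b_{m+1}(q-x_j^m)+p_j^m\bigr]\ge qb_{m+1}-D_m.$$
The inequality uses $b_{m+1}<b_j$, (3) and (5). The deviation harms a winner, so it is not strictly profitable. Hence
$$\mu(\mathbf v^{(m+1)})+u_{m+1}^{m+1}\ge qb_{m+1}-D_m,$$
which proves (a).

For (b), the miner colludes with the user of value $b_i$ and omits $b_{m+1}$. This harms a winner and yields at least $u_i^m\ge qb_i-D_m$. Thus $\mu(\mathbf v^{(m+1)})+u_i^{m+1}\ge qb_i-D_m$, which proves (b). ∎

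Since $D_{m+1}\le D_n<qb_n$, any added bid with deficit at most $D_{m+1}$ is a winner. By assumption, $\mathbf v^{(m+1)}$ has a winner. We check that $b_{m+1}$ must be one.

- If a user of $\mathbf v$ is a winner, then so is $b_{m+1}$, by Corollary 4.5(a) and (L2).
- If some $b_j$ with $j\le m$ is a winner, then so is $b_{m+1}$, by Claim 4.10(a).

Claim 4.10(b) now bounds the deficits of $b_1,\dots,b_m$ and shows that they are winners. Claim 4.10(a) then bounds the deficit of $b_{m+1}$. This proves (5) for $m+1$. ∎

### 4.3 Impossibility of Positive Revenue under Weak CRHP

*Proof of Theorem 1.2.* Suppose the TFM is revenue-monotone and $\mu_0=\mu(\mathbf v)>0$ for some $\mathbf v$. Then every extension of $\mathbf v$ has revenue at least $\mu_0$. Set
$$V=2\max(\mathbf v)+3,\qquad s=\Bigl\lceil\frac{4k\|\mathbf v\|}{\mu_0}\Bigr\rceil,\qquad m_0=\Bigl\lceil\frac{4ksV}{\mu_0}\Bigr\rceil,\qquad K=sm_0+1.$$
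Choose disjoint $K$-element sets $W_1,\dots,W_s\subset(V-1,V)$, and let $W=W_1\times\dots\times W_s$.

The family $\mathcal B=\{(\mathbf v,\mathbf w):\mathbf w\in W\}$ is finite. We can therefore choose $n$ large and then $\epsilon$ small so that the numerical hypothesis of Lemma 4.8 holds for all its members. By Lemma 4.7, there is a common $\epsilon$-ladder $b_1>\dots>b_n>2V+2$.

Fix $\mathbf w\in W$. By Lemma 4.8, there is an $m=m(\mathbf w)\in[n]$ such that
$$\mathbf c=(\mathbf v,\mathbf w,b_1,\dots,b_m)$$
has no winner and its ladder bids pay nothing.

The $s$ bids of $\mathbf w$ are unique in $\mathbf c$ and exceed $2\max(\mathbf v)+2$. By Corollary 4.5(b), the bids of $\mathbf v$ pay at most $2k\|\mathbf v\|/s\le\mu_0/2$ in total. Since $\mu(\mathbf c)\ge\mu_0$, the bids of $\mathbf w$ pay at least $\mu_0/2$ in total.

The $m$ ladder bids are unique and exceed $2V+2$. By Corollary 4.5(b) again, the bids of $\mathbf w$ pay at most $2ksV/m$ in total. Comparing the two bounds gives $m\le m_0$.

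Some $w_i$ has a positive payment but is not a winner. Fact 3.3(a,b) then gives
$$w_i=\theta(\mathbf v,\mathbf w_{-i},b_1,\dots,b_m).\tag{6}$$
Thus every $\mathbf w\in W$ satisfies (6) for some $i\le s$ and $m\le\min\{m_0,n\}$. For fixed $i$ and $m$, equation (6) determines $w_i$ from $\mathbf w_{-i}$, so it has at most $K^{s-1}$ solutions in $W$. Therefore $K^s\le sm_0K^{s-1}$, contradicting the choice of $K$.

Finally, MIC implies revenue monotonicity whenever the miner can omit one bid. ∎

### 4.4 Degeneracy under CRHP

Fix a TFM that satisfies UIC, MIC and 1-CRHP in the 1-omission model. By Theorem 1.2, its revenue is zero.

**Lemma 4.11.** *If $j$ is a winner in $\mathbf c$, then for every $i\ne j$,*
$$u(c_i\mid\mathbf c_{-i})>u(c_i\mid\mathbf c_{-\{i,j\}}).$$
*In particular, every user in $\mathbf c$ is a winner.*

*Proof.* Otherwise the miner and user $i$ could omit $j$ without losing utility, and this would harm $j$. ∎

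Call a vector *served* if it has a winner. Raising one bid of a served vector keeps that user a winner. Hence served vectors remain served when any of their bids are raised.

*Proof of Theorem 1.3.* Suppose $\mathbf c$ has $n$ bids and $x_i(\mathbf c)>0$. By Fact 3.3, every subvector $\mathbf c'$ of $\mathbf c_{-i}$ has $q(\mathbf c')>0$. Appending a large bid to $\mathbf c'$ gives a served vector, so there are served vectors of every length $r\in[n]$. Consequently, there is a $T$ such that $r$ copies of $t$ form a served vector for all $t\ge T$ and $r\in[n]$.

*Randomized TFMs.* Consider $n$ copies of $t\ge T$. Applying Lemma 4.11 while removing one copy at a time shows that every user has utility at least $u(t\mid\varnothing)$. Total utility is at most $kt$, so
$$n\,u(t\mid\varnothing)\le kt.$$
Dividing by $t$ and letting $t\to\infty$ gives $nq^*\le k$.

*Deterministic TFMs.* Here $q^*=1$, so $n\le k$. Also, $u(t\mid\mathbf c)=\max\{t-\theta(\mathbf c),0\}$. Lemma 4.11 therefore says that
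$$\theta(\mathbf c_{-i})<\theta(\mathbf c_{-\{i,j\}})\quad\text{for every served }\mathbf c\text{ and all }i\ne j.\tag{7}$$

Suppose $n\ge3$. Since $(T,T,T)$ is served, (7) lets us choose $s$ with
$$\theta(T,T)<s<\theta(T).$$
Then $(s,T,T)$ is served. A bid of $T$ wins against $(s,T)$, so $q(s)\ge q(s,T)>0$. Hence $(t,s)$ is served for large $t$, and (7) gives $\theta(s)<\theta(\varnothing)$. The single bid $T$ is served, so $\theta(\varnothing)<T$.

It follows that $(T,s)$ is served. Both its users are winners, so $s>\theta(T)$. This contradicts the choice of $s$, and therefore $n\le2$.

The mechanisms of Section 4.1 attain both bounds. ∎

## References

- [CRS24] H. Chung, T. Roughgarden and E. Shi. Collusion-resilience in transaction fee mechanism design. *EC*, 2024. arXiv:2402.09321.
- [CS23] H. Chung and E. Shi. Foundations of transaction fee mechanism design. *SODA*, 2023. arXiv:2111.03151.
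- [GHK+06] A. Goldberg, J. Hartline, A. Karlin, M. Saks and A. Wright. Competitive auctions. *Games and Economic Behavior* 55(2), 2006.
- [GY24] Y. Gafni and A. Yaish. Barriers to collusion-resistant transaction fee mechanisms. *EC*, 2024. arXiv:2402.08564.
- [Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6(1), 1981.
- [Rou21] T. Roughgarden. Transaction fee mechanism design. *EC*, 2021.
- [SCW23] E. Shi, H. Chung and K. Wu. What can cryptography do for decentralized mechanism design? *ITCS*, 2023.
- [SMT25] A.-P. Stouka, J. Ma and T. Thiery. Multiple proposer transaction fee mechanism design: Robust incentives against censorship and bribery. arXiv:2505.13751, 2025.
- [ZPW26] F. Zhang, E. Park and K. Wu. Beyond incentive compatibility: Rational harm-proof transaction fee mechanisms. arXiv:2609.32005, 2026.
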